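\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,array}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{Mechanism Design without Concavity: The Optimal Welfare Loss of Continuous Stable Mechanisms under a Curvature Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how far concavity can be relaxed in the Nash implementation of resource allocation. Valuations are private and nondecreasing, marginal values lie below a sufficiently large bound, and the manager knows an upper bound of arbitrary sign on each Hessian. Let $\Gamma$ be half the largest variance, weighted by these curvature bounds, of a random allocation of the full capacity. We show that a deterministic continuous mechanism with compact message sets has worst-case welfare loss at least $\Gamma$ if its equilibrium is unique, its game is concave, or it admits a continuous globally convergent learning rule. With $r$ copies of every resource, beating $r\Gamma$ by a fixed fraction requires messages of length exponential in $r$, even without stability. This second bound covers finite mechanisms with lotteries and deterministic mechanisms with bounded messages and polynomial Lipschitz constants. Conversely, one request and one price per agent and resource suffice for loss $\Gamma+\varepsilon$ at a unique, budget-balanced and individually rational equilibrium. Variable sample-size proximal best response learns it in mean square when the samples have curvature bounded above and bounded gradient variance. The payments can be quadratic if the curvature bounds are diagonal or positive semidefinite.
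\end{abstract}

\noindent\textbf{Key words:} Mechanism design, resource allocation, non-concave valuation, Nash equilibrium, lower bound.

\section{Introduction}

Charging stations, roads and communication links are shared by users who keep their valuations private. These valuations need not be concave. A half-charged vehicle may be of little use, and capacity on one road may be worth more together with capacity on the next. A manager who cannot observe the valuations has to design payments so that selfish behavior leads to a good allocation, and so that the users can learn what to do.

For concave valuations there are many such designs, including contractive mechanisms \cite{HM,SA}. Garjani, Shokri and Kebriaei \cite{GSK} recently proposed a general procedure. They select a quadratic payment function through linear matrix inequalities (LMIs), and the agents learn by variable sample-size proximal best response (VS-PBR) \cite{LS} with a Krasnoselskij step. The valuations enter their LMIs only through the curvature bound $\nabla^2V_n\preceq-\alpha I$. This raises two questions. What can the approach achieve under an arbitrary bound $\nabla^2V_n\preceq B_n$? Can a more elaborate mechanism do better?

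Several obstacles to non-concave allocation are known. Calsamiglia \cite{Cal} showed that exact efficiency under increasing returns is out of reach of finite-dimensional messages. Exponential communication bounds for approximate efficiency in combinatorial auctions are proved in \cite{Nis,NS,DV}, and \cite{Rou14} turns such bounds into bounds on the quality of equilibria. Alistarh and Korhonen \cite[Appendix A]{AK} reduce set disjointness to distributed minimization of smooth non-convex functions. On the positive side, the distance between a function and its envelope controls the duality gap \cite{AE}, and quadratic convexification is a standard tool of global optimization \cite{MF}. To our knowledge, the best equilibrium welfare guarantee under a curvature bound has not been determined. Table~\ref{tab} summarizes the comparison.

\begin{table}[ht]
\caption{Position of the results in the literature.}\label{tab}
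\centering\small
\begin{tabular}{|l|p{3.3cm}|p{4.6cm}|p{3.6cm}|}
\hline
\textbf{Study}&\textbf{Environment}&\textbf{Limit on efficiency}&\textbf{Stable mechanism}\\\hline
\cite{GSK,HM,SA}&concave&--&exact implementation\\\hline
\cite{Cal}&increasing returns&exact efficiency needs infinite dimension&--\\\hline
\cite{Nis,NS,DV}&combinatorial auctions&approximation ratios&--\\\hline
\cite{AK}&smooth minimization&communication for a given error&--\\\hline
This paper&any curvature bound&sharp additive constant $\Gamma$&loss at most $\Gamma+\varepsilon$\\\hline
\end{tabular}
\end{table}

We determine this guarantee for nondecreasing valuations whose marginal values lie below a sufficiently large bound. It is the constant $\Gamma$ defined in \eqref{gamma}. For $N$ agents, capacity vector $c$ and $B_n=\beta I$ with $\beta\ge0$, it equals $\frac\beta2(1-\frac1N)\|c\|^2$. Our contributions are the following.
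\begin{itemize}
\item \textbf{A lower bound for any message length:} A deterministic continuous mechanism with compact message sets loses at least $\Gamma$ as soon as it has a unique equilibrium, a concave game, or a continuous globally convergent learning rule (Theorem~\ref{thm:top}).
\item \textbf{The same constant without stability:} With $r$ copies of every resource, loss $(1-\delta)r\Gamma$ requires messages of length exponential in $r$. This holds for finite mechanisms, even with lotteries, and for deterministic ones with bounded messages and polynomial Lipschitz constants (Theorem~\ref{thm:comm}).
\item \textbf{A matching mechanism:} Loss $\Gamma+\varepsilon$ is attained with requests and prices as messages, at a unique equilibrium that is budget balanced and individually rational. Quadratic payments suffice for diagonal bounds of any signs and for positive semidefinite bounds (Theorem~\ref{thm:opt}). Under curvature and variance conditions on the samples, VS-PBR with a large proximal weight converges in mean square (Theorem~\ref{thm:stab}).
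\end{itemize}
For positive semidefinite bounds we also find the optimal loss under budget balance and individual rationality when valuations may decrease and agents have private local constraints (Theorem~\ref{thm:sat}).

\section{Problem Formulation}

\subsection{Resource allocation network}

There are $N\ge2$ agents, indexed by $n\in\mathcal N$, and $K$ divisible resources with capacities $c\in\R_{>0}^K$. Agent $n$ receives a bundle $x_n$ from the box $\mathcal X:=\{z:0\le z\le2c\}$ and values it at $V_n(x_n)=\E[\psi_n(x_n;\xi_n)]$, where $\xi_n$ is random. Write $W(x):=\sum_nV_n(x_n)$ for the welfare and $e(x):=\sum_nx_n-c$ for the excess demand. The feasible allocations, the full allocations and the reallocation directions are, respectively,
\[
\mathcal F:=\{x\in\mathcal X^N:e(x)\le0\},\quad
\mathcal E:=\{x\in\mathcal X^N:e(x)=0\},\quad
\mathcal D:=\Big\{u\in\R^{NK}:\sum_nu_n=0\Big\}.
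\]
The manager wants to maximize $W$ over $\mathcal F$. The only information available to the manager consists of $c$, symmetric $K\times K$ matrices $B_1,\dots,B_N$ and a number $G$.

\begin{assumption}\label{ass:val}
Each $V_n$ is continuously differentiable on $\mathcal X$, has $V_n(0)=0$, and has all partial derivatives in $[0,G]$. The function $V_n(x_n)-\frac12x_n^\top B_nx_n$ is concave.
\end{assumption}

Let $b$ be the largest absolute row sum of the matrices $B_n$, and put $g:=b\|c\|_\infty$. Then $\|B_n\|\le b$, and $\|B_nz\|_\infty\le2g$ whenever $-2c\le z\le2c$. Throughout, we take $G\ge10(N+1)g$.

Define $q(x):=\frac12\sum_nx_n^\top B_nx_n$ and
\begin{equation}\label{gamma}
\Gamma:=\max_X\ \E\big[q(X-\E X)\big]=\max_X\ \big(\E[q(X)]-q(\E X)\big),
\end{equation}
where $X$ ranges over random points of $\mathcal E$. Thus $\Gamma$ is the largest gap between $q$ and its concave envelope on $\mathcal E$, the type of measure used in \cite{AE}. The pairs $(\E X,\E[q(X)])$ form the convex hull of a compact set, so the maximum is attained. We fix a maximizer $X^\circ$ and put $m:=\E X^\circ$. Since differences of points of $\mathcal E$ contain a neighborhood of $0$ in $\mathcal D$, we have $\Gamma=0$ exactly when $q\le0$ on $\mathcal D$.

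The \emph{$r$-fold market} has the same agents and the same $G$, with capacities $(c,\dots,c)\in\R^{Kr}$ and bounds $\diag(B_n,\dots,B_n)$. Its valuations need not be separable across copies. Its constants $b$ and $g$ are unchanged, and its value of \eqref{gamma} is $r\Gamma$.

\subsection{Incentive mechanism design problem}

A mechanism has message sets $\mathcal S_n$ with product $\mathcal S$, allocation functions $y_n:\mathcal S\to\mathcal X$, and payment functions $t_n:\mathcal S\to\R$. Agent $n$ maximizes $U_n(s):=V_n(y_n(s))-t_n(s)$. A Nash equilibrium (NE) always means a pure one.

\begin{definition}[Loss]
A mechanism has loss at most $\varepsilon$ if, for all valuations satisfying Assumption~\ref{ass:val}, a NE exists and every NE $s$ has $y(s)\in\mathcal F$ and $W(y(s))\ge\max_{\mathcal F}W-\varepsilon$.
\end{definition}

We use the design goals of \cite{GSK}, with the second one made quantitative.
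\begin{itemize}
\item[P1)] \textbf{Existence and uniqueness:} there is exactly one NE.
\item[P2)] \textbf{Approximate Nash implementation:} the loss is as small as possible.
\item[P3)] \textbf{Budget balance:} $\sum_nt_n=0$ at every NE.
\item[P4)] \textbf{Individual rationality:} $U_n\ge0$ for all $n$ at every NE.
\item[P5)] \textbf{Dynamic stability:} a learning rule leads the agents to equilibrium.
\end{itemize}

\begin{definition}[Regular mechanism]
A mechanism is regular if the $\mathcal S_n$ are compact subsets of Euclidean spaces, $y$ and $t$ are continuous, and at least one of the following holds on the whole class of valuations.
\begin{itemize}
\item[R1)] There is exactly one NE.
\item[R2)] Each $\mathcal S_n$ is convex and each $U_n$ is quasi-concave in $s_n$.
\item[R3)] There are a compact convex set $\mathcal Z$ of states in a Euclidean space, a continuous map from states to message profiles, and an update $F(z;V)\in\mathcal Z$ that is jointly continuous (with the $C^1$ norm on $V$), such that the messages approach the set of NE from every initial state.
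\end{itemize}
\end{definition}

\begin{remark}
The design of \cite{GSK} aims at all three conditions. On compact convex message sets, proximal best response with a Krasnoselskij step is a jointly continuous update whenever its subproblems have unique solutions, by Berge's maximum theorem.
\end{remark}

\section{Lower Bounds on the Welfare Loss}

This section gives two independent arguments that lead to the same constant. Neither uses P3 or P4.

\subsection{Regular mechanisms}

For $\theta\in\R^{NK}$, let $V^\theta_n(x_n):=\frac12x_n^\top B_nx_n+\theta_n^\top x_n$. We add a fictitious player, as in the classical existence proof for competitive equilibrium \cite{AD}. This player adjusts $\theta$ to steer the allocation toward a target.

\begin{lemma}\label{lem:fix}
Let $\hat x\in\mathcal F$ and $\Theta=[\theta_-,\theta_+]^{NK}$. If a mechanism is regular on a class containing all $V^\theta$ with $\theta\in\Theta$, then there are $\theta\in\Theta$ and a NE $s$ for $V^\theta$ such that, for all $n$ and $k$,
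\[
y_n^k(s)<\hat x_n^k\ \Rightarrow\ \theta_n^k=\theta_+,\qquad
y_n^k(s)>\hat x_n^k\ \Rightarrow\ \theta_n^k=\theta_-.
\]
\end{lemma}

\begin{proof}
Let $A(\theta,s)$ be the projection of $\theta+\hat x-y(s)$ onto $\Theta$. The implications follow from $\theta=A(\theta,s)$, so it suffices to find such a pair with $s$ a NE for $V^\theta$. By continuity, the NE correspondence has a closed graph.

Under R1, compactness makes the unique NE $s(\theta)$ continuous, and Brouwer's theorem applies to $\theta\mapsto A(\theta,s(\theta))$. Under R2, Kakutani's theorem applies on $\Theta\times\mathcal S$ to the product of $A$ and the best-response correspondences. Under R3, let $s(z)$ be the messages in state $z$, and apply Brouwer's theorem to $(\theta,z)\mapsto(A(\theta,s(z)),F(z;V^\theta))$. The trajectory starting at the fixed state is constant and approaches the closed set of NE. Hence $s(z)$ is a NE.
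\end{proof}

\begin{theorem}\label{thm:top}
Under Assumption~\ref{ass:val}, every regular mechanism has loss at least $\Gamma$.
\end{theorem}

\begin{proof}
Take $\Theta=[2g,6g]^{NK}$. The valuations $V^\theta$ have partial derivatives in $[0,8g]$, so they satisfy Assumption~\ref{ass:val}. Apply Lemma~\ref{lem:fix} with $\hat x=m$, and write $y=y(s)$. If $y\notin\mathcal F$, the loss is infinite, so assume $y\in\mathcal F$.

Everywhere on $\mathcal X^N$, the partial derivatives of $W$ are at least $4g$ in the coordinates where $y<m$, and at most $4g$ in those where $y>m$. Integration along the segment from $y$ to $m$ gives
\[
W(m)-W(y)\ge4g\sum_{n,k}(m_n^k-y_n^k)\ge0,
\]
because $e(y)\le0=e(m)$. Since $W-q$ is linear,
\[
\max_{\mathcal F}W\ge\E[W(X^\circ)]=W(m)+\Gamma\ge W(y)+\Gamma.\qedhere
\]
\end{proof}

\subsection{Mechanisms with short messages}

A designer might try to escape Theorem~\ref{thm:top} through discrete messages, lotteries, or a non-concave game with several equilibria. The next theorem limits these attempts when there are many resources. For lotteries, utilities and welfare are taken in expectation, and equilibrium allocations must be feasible almost surely.

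\begin{theorem}\label{thm:comm}
Fix a market with $\Gamma>0$, and let $\delta\in(0,1)$. There is $\gamma>0$ such that, for all large $r$, every mechanism for the $r$-fold market with loss at most $(1-\delta)r\Gamma$ satisfies the following.
\begin{itemize}
\item[(i)] If $\mathcal S$ is finite, then $\log|\mathcal S|\ge\exp(\gamma r)$, even if lotteries are allowed.
\item[(ii)] If it is deterministic, $\mathcal S\subseteq[-1,1]^M$, and $y,t$ are $\Lambda$-Lipschitz in the maximum norms, then $M\log(2+\Lambda)\ge\exp(\gamma r)$.
\end{itemize}
\end{theorem}

The proof follows Nisan's reduction from multiparty disjointness through random allocations \cite{Nis}, with the counting argument of Radhakrishnan and Srinivasan presented in \cite{Rou16}. Valuations with many peaks appear in \cite{DV,AK}. To obtain the sharp constant we instead penalize the distance to a convex hull. In the rest of this subsection, $q$, $B_n$, $m$ and the allocation sets refer to the $r$-fold market, while $K$ and $\Gamma$ refer to the original one. Put $L:=(N+1)b$.

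\begin{lemma}\label{lem:hard}
For each $\eta>0$ there is $\gamma_0>0$ such that, for large $r$ and $J=\lceil\exp(\gamma_0r)\rceil$, there are functions $v_n^S$ on $\mathcal X$, for $n\in\mathcal N$ and $S\subseteq\{1,\dots,J\}$, with these properties.
\begin{itemize}
\item[(a)] The function $v_n^S(x_n)-\frac12x_n^\top B_nx_n$ is concave, and $v_n^S(m_n)=0$. The gradient $\nabla v_n^S$ is $L$-Lipschitz with entries in $[3(N+1)g,\,7(N+1)g]$.
\item[(b)] If $S_1,\dots,S_N$ are pairwise disjoint, then $\max_{\mathcal F}\sum_nv_n^{S_n}\le\eta r$.
\item[(c)] If $S_1,\dots,S_N$ have a common element, then $\max_{\mathcal F}\sum_nv_n^{S_n}\ge(\Gamma-\eta)r$.
\end{itemize}
\end{lemma}

\begin{proof}
Draw independent allocations $X^1,\dots,X^J$, each made of $r$ independent copies of $X^\circ$, and put $u^j:=X^j-m$. Then $q(u^j)$ is a sum of $r$ independent bounded variables of mean $\Gamma$. For $i\ne j$, the product $\langle u_n^i,u_l^j\rangle$ is such a sum with mean zero. By Hoeffding's inequality, each of the conditions
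\begin{equation}\label{code}
q(u^j)\ge(\Gamma-\eta)r,\qquad
\langle u_n^i,u_l^j\rangle\ge-\frac{2\eta r}{N^2b}\quad(i\ne j,\ n,l\in\mathcal N)
\end{equation}
fails with probability at most $\exp(-\gamma_1r)$, where $\gamma_1>0$ does not depend on $r$. There are at most $J+N^2J^2$ conditions. With $\gamma_0=\gamma_1/3$ and $r$ large, we can therefore fix a draw satisfying all of them.

Let $C_n^S$ be the convex hull of $0$ and the vectors $u_n^j$ with $j\in S$. Define
\[
v_n^S(m_n+u):=\tfrac12u^\top B_nu-\tfrac{Nb}2\dist(u,C_n^S)^2+5(N+1)g\,\mathbf 1^\top u.
\]
The function $\frac12\dist(u,C_n^S)^2$ is convex and has the $1$-Lipschitz gradient $u-\zeta$, where $\zeta$ is the projection of $u$ onto $C_n^S$. Since $0\le m_n+\zeta\le c$, we have $Nb\|u-\zeta\|_\infty\le2Ng$. Together with $\|B_nu\|_\infty\le2g$, this gives (a). If $j$ is a common element, the allocation $X^j$ has total value $q(u^j)$, which gives (c).

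For (b), the functions are increasing, so it suffices to consider $x=m+u\in\mathcal E$. Then $\sum_nu_n=0$ and the linear terms cancel. Let $\zeta_n$ be the projection of $u_n$ onto $C_n^{S_n}$. Using $B_n\preceq bI$, completing the square, and applying $\sum_n\|z_n\|^2\ge\frac1N\|\sum_nz_n\|^2$, we obtain
\begin{align*}
\frac2b\sum_nv_n^{S_n}(x_n)
&\le\sum_n\big(\|u_n\|^2-N\|u_n-\zeta_n\|^2\big)\\
&=\frac N{N-1}\sum_n\|\zeta_n\|^2-(N-1)\sum_n\Big\|u_n-\frac N{N-1}\zeta_n\Big\|^2\\
&\le\frac N{N-1}\Big(\sum_n\|\zeta_n\|^2-\Big\|\sum_n\zeta_n\Big\|^2\Big)
=-\frac N{N-1}\sum_{n\ne l}\langle\zeta_n,\zeta_l\rangle.
\end{align*}
By disjointness and bilinearity, each of the $N(N-1)$ inner products obeys the lower bound in \eqref{code}. The last expression is thus at most $2\eta r/b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:comm}]
Use Lemma~\ref{lem:hard} with $\eta=\delta\Gamma/3$. Additive constants affect neither equilibria nor losses, so we ignore the normalization $V_n(0)=0$. For each map $\pi:\{1,\dots,J\}\to\mathcal N$, let $v_n^\pi:=v_n^{\pi^{-1}(n)}$, and choose a NE $s^\pi$ for this profile. By (b), its welfare is at most $\eta r$.

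We will assign a label to each $\pi$ and show that at least $\exp(J/N)$ labels occur. Suppose that fewer occur. Then more than $N^J\exp(-J/N)\ge(N-1)^J$ maps share a label, so at some argument $j$ these maps take all $N$ values. Choose $\pi_1,\dots,\pi_N$ among them with $\pi_n(j)=n$. By (c), the hybrid profile $(v_n^{\pi_n})_n$ has optimal welfare at least $(\Gamma-\eta)r$.

\emph{(i)} The label consists of $s^\pi$ and the integer parts of the numbers $\E[v_n^\pi(y_n(s^\pi))]$. These numbers are $O(r)$, so there are at most $|\mathcal S|\cdot O(r^N)$ labels. Whether an agent is best responding depends only on the messages and on that agent's own valuation. The common message profile is therefore a NE of the hybrid, with welfare at most $\eta r+N$. Its loss is at least $(1-2\delta/3)r\Gamma-N$, a contradiction for large $r$. Hence $\log|\mathcal S|\ge J/N-O(\log r)$.

\emph{(ii)} Divide $[-1,1]^M$ into cubes of side at most $1/((1+\Lambda)Kr^2)$. The label consists of the cube containing $s^\pi$, the integer parts of $v_n^\pi(y_n(s^\pi))$, and the entries of $\nabla v_n^\pi(y_n(s^\pi))$ rounded down to multiples of $1/(Kr^2)$. The logarithm of the number of labels is at most
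\begin{equation}\label{labels}
M\log\big(3(1+\Lambda)Kr^2\big)+O(r\log r).
\end{equation}
Moving the messages by at most one side length changes each $y_n$ by at most $1/r$ in the $\ell_1$ norm, and each utility by at most $(G+1)/r$.

Put $s:=s^{\pi_1}$, $z_n:=y_n(s)$, $f_n:=v_n^{\pi_1}$, $h_n:=v_n^{\pi_n}$ and $\theta_n:=\nabla f_n(z_n)-\nabla h_n(z_n)$. Comparison of $s$ with $s^{\pi_n}$ gives
\[
h_n(z_n)\le f_n(z_n)+1+G/r,\qquad\|\theta_n\|\le(1+L)/r.
\]
It also shows that an agent with valuation $h_n$ gains at most $2(G+1)/r$ by deviating from $s$. We now perturb the hybrid so that $s$ becomes an exact NE.

Let $\rho:=\|c\|_\infty$. Define $H(u):=L\|u\|^2$ for $\|u\|\le\rho$, and $H(u):=L\rho(2\|u\|-\rho)$ otherwise. This function is convex and continuously differentiable, with $\|\nabla H\|\le2(N+1)g$. By (a), for large $r$ the valuations
\[
\tilde h_n(x_n):=h_n(x_n)+\theta_n^\top(x_n-z_n)-H(x_n-z_n)
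\]
satisfy Assumption~\ref{ass:val}. Consider a deviation from $s$ that gives agent $n$ the bundle $z_n+u$.

Suppose first that $\|u\|\le\rho$. The gradient of $h_n(x_n)+\theta_n^\top x_n-f_n(x_n)$ is $2L$-Lipschitz and vanishes at $z_n$. Therefore
\[
\tilde h_n(z_n+u)-\tilde h_n(z_n)\le f_n(z_n+u)-f_n(z_n).
\]
The deviation is unprofitable under $f_n$, so it is unprofitable under $\tilde h_n$. If instead $\|u\|>\rho$, then $H(u)\ge L\rho\|u\|$. The gain under $\tilde h_n$ is then at most $2(G+1)/r-(L\rho-\|\theta_n\|)\|u\|$, which is negative for large $r$.

Thus $s$ is a NE for $(\tilde h_n)_n$, with welfare at most $\eta r+O(1)$. The box $\mathcal X$ has diameter $O(\sqrt r)$, so $|\tilde h_n-h_n|=O(\sqrt r)$. The loss is at least $(1-2\delta/3)r\Gamma-O(\sqrt r)$, again a contradiction. Hence \eqref{labels} is at least $J/N$.

All implied constants are independent of the mechanism. Both claims follow with $\gamma=\gamma_0/2$.
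\end{proof}

\section{Specification of the Payment Function}

We now match these bounds. The manager imposes a public surcharge that restores concavity, and prices then clear the market.

\subsection{Admissible surcharges and properties P1--P4}

A function $\Phi:\R^{NK}\to\R$ is an \emph{admissible surcharge} if its gradient is Lipschitz and $\Phi-q-\frac\alpha2\|\cdot\|^2$ is convex for some $\alpha>0$. For quadratic $\Phi$, this is the LMI
\begin{equation}\label{lmi}
\nabla^2\Phi\succeq\diag(B_1,\dots,B_N)+\alpha I.
\end{equation}
Write $\osc\Phi:=\max_{\mathcal E}\Phi-\min_{\mathcal E}\Phi$.

Agent $n$ sends $s_n=(x_n,p_n)$, with $x_n\in\mathcal X$ and $\|p_n\|_\infty\le P_{\max}:=G+\max_{\mathcal E}\|\nabla\Phi\|_\infty$, and receives $y_n(s)=x_n$. Let $\hat p_n$ be the average of the other agents' prices, and let $a:=\frac2\alpha+\frac\alpha2$. The payment is
\begin{equation}\label{pay}
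t_n(s):=\Phi(x)-\Phi\Big(c-\sum_{l\ne n}x_l,\ x_{-n}\Big)+\hat p_n^\top e(x)-\frac1N(p_n-\hat p_n)^\top e(x)+\frac a2\|p_n-\hat p_n\|^2.
\end{equation}
The second term is a rebate. It evaluates $\Phi$ with $x_n$ replaced by what the others leave over, and so does not depend on $s_n$. The price terms are adapted from \cite{GSK}; charging each agent the prices quoted by the others goes back to Hurwicz \cite{Hur}.

\begin{proposition}\label{prop:mech}
Under Assumption~\ref{ass:val}, for every admissible $\Phi$, the mechanism \eqref{pay} induces a concave game, satisfies P1, P3 and P4, and has loss at most $\osc\Phi$. Its equilibrium allocation maximizes $W-\Phi$ on $\mathcal E$.
\end{proposition}

\begin{proof}
Let $\bar p$ be the average of all prices, and put $d_n:=p_n-\bar p$. Then $\hat p_n=\bar p-\frac{d_n}{N-1}$ and $p_n-\hat p_n=\frac{Nd_n}{N-1}$. The pseudogradient $R:=(-\nabla_{s_n}U_n)_n$ has blocks
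\[
R_{x_n}=\nabla_{x_n}(\Phi-W)+\bar p-\frac{2d_n}{N-1},\qquad
R_{p_n}=-\frac{e(x)}N+\frac{aN}{N-1}d_n.
\]
Let $\Pi$ be the orthogonal projection $(x,p)\mapsto(x,d)$. The function $\Phi-W$ is $\alpha$-strongly convex. In the following inner product, the terms containing $\bar p$ and $e$ cancel:
\begin{align}
\langle R(s)-R(s'),s-s'\rangle
&\ge\alpha\|x-x'\|^2-2\|x-x'\|\,\|d-d'\|+a\|d-d'\|^2\notag\\
&\ge\tfrac\alpha2\|\Pi(s-s')\|^2.\label{mono}
\end{align}
Taking profiles that differ in one agent shows that $U_n$ is concave in $s_n$. The NE are therefore the profiles $s^*$ with
\begin{equation}\label{vi}
\langle R(s^*),s-s^*\rangle\ge0\qquad\text{for all }s\in\mathcal S.
\end{equation}

Let $x^*$ maximize $W-\Phi$ on $\mathcal E$. The constraints are linear, so there is a multiplier $\lambda$ such that $x^*$ maximizes $W-\Phi-\lambda^\top e$ on $\mathcal X^N$. For each resource $k$, some agent has $0<x_n^{*k}<2c^k$, and for this agent
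\begin{equation}\label{lam}
\lambda^k=\partial(W-\Phi)(x^*)/\partial x_n^k.
\end{equation}
Hence $\|\lambda\|_\infty\le P_{\max}$, and $s_n^*=(x_n^*,\lambda)$ solves \eqref{vi}. By \eqref{mono}, any other solution has the same requests and a common price. Stationarity in the interior coordinates used in \eqref{lam} forces this price to be $\lambda$. This proves P1.

All payments vanish at $s^*$, and $V_n\ge0$, so P3 and P4 hold. Finally, $W$ is nondecreasing, so its maximum on $\mathcal F$ is attained at some $x^o\in\mathcal E$. Then $W(x^o)-W(x^*)\le\Phi(x^o)-\Phi(x^*)\le\osc\Phi$.
\end{proof}

\begin{remark}
The right side of \eqref{mono} vanishes along a common change of all prices. The same direction shows that conditions P1(ii) and P2(i) of \cite{GSK} cannot hold together: under the second, it annihilates the quadratic form that the first requires to be definite. For this reason we prove uniqueness and convergence directly.
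\end{remark}

\subsection{An optimal surcharge}

It remains to minimize the oscillation over admissible surcharges.

\begin{theorem}\label{thm:opt}
For every $\varepsilon>0$ there is an admissible $\Phi$ with $\osc\Phi\le\Gamma+\varepsilon$. Consequently, under Assumption~\ref{ass:val}, the infimum of the loss over regular mechanisms is $\Gamma$, whether or not P1, P3 and P4 are imposed. The surcharge, and hence the payment, can be chosen quadratic in each of the following cases:
\begin{itemize}
\item[(i)] $q$ is negative definite on $\mathcal D$, in which case loss $0$ is attained;
\item[(ii)] $q\ge0$ on $\mathcal D$, for instance when all $B_n\succeq0$;
\item[(iii)] all $B_n$ are diagonal, with entries of any signs.
\end{itemize}
\end{theorem}

\begin{proof}
For $z\in\mathcal E$, let $\hat q(z):=\max\{\E[q(X)]:\E X=z\}$, with $X$ ranging over random points of $\mathcal E$. This function is concave and upper semicontinuous, and $q\le\hat q\le q+\Gamma$. Its Moreau envelope
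\[
\varphi(x):=\max_{z\in\mathcal E}\Big[\hat q(z)-\frac1{2\nu}\|x-z\|^2\Big]
\]
is concave with a Lipschitz gradient. If $L_q$ is a Lipschitz constant of $q$ on $\mathcal E$, then $q\le\varphi\le q+\Gamma+\nu L_q^2/2$ on $\mathcal E$. Thus $\Phi:=q-\varphi+\frac\alpha2\|x\|^2$ is admissible. Since $\|x\|\le\|c\|$ on $\mathcal F$, its oscillation is at most $\Gamma+\varepsilon$ for small $\nu$ and $\alpha$. Proposition~\ref{prop:mech} and Theorem~\ref{thm:top} now give the infimum.

For the quadratic cases we use Finsler's lemma: a quadratic form that is positive definite on $\mathcal D$ becomes positive definite everywhere when a large multiple of $\|\sum_nu_n\|^2$ is added. In case (i), it shows that $\Phi=\rho\|e(x)\|^2$ satisfies \eqref{lmi} for large $\rho$ and small $\alpha$, and $\osc\Phi=0$. More generally, let $\Phi_0$ be quadratic with $\Phi_0-q$ convex along $\mathcal D$. Then
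\begin{equation}\label{lift}
\Phi:=\Phi_0+\alpha\|x\|^2+\rho\|e(x)\|^2
\end{equation}
satisfies \eqref{lmi} for large $\rho$, and $\osc\Phi\le\osc\Phi_0+\alpha\|c\|^2$. It suffices to find such a $\Phi_0$ with $\osc\Phi_0\le\Gamma$.

In case (ii), take $\Phi_0(x):=q(x-m)$, which is nonnegative on $\mathcal E$. The upper bound is the classical duality between variance and circumradius. Replace $X^\circ$ by a fixed $x\in\mathcal E$ with probability $\nu$. By \eqref{gamma},
\[
(1-\nu)\Gamma+\nu(1-\nu)\,q(x-m)\le\Gamma.
\]
Hence $(1-\nu)q(x-m)\le\Gamma$, and $\nu\to0$ gives $\Phi_0(x)\le\Gamma$.

In case (iii), $q$, $\mathcal E$ and $\Gamma$ split over the resources. After scaling we may assume $K=1$, $c=1$ and $B_n=\beta_n$, with $\beta_1\ge\dots\ge\beta_N$.

Suppose that $\beta_2\ge0$. The agents in $I:=\{n:\beta_n\ge0\}$ form a market covered by case (ii), with mean $m'$ and constant $\Gamma'\le\Gamma$. Take $\Phi_0:=\frac12\sum_{n\in I}\beta_n(x_n-m_n')^2$. Both $\Phi_0$ and $\Phi_0-q$ are convex, and $\Phi_0\ge0$. By case (ii), $\Phi_0\le\Gamma'$ at each vertex of $\mathcal E$ that gives everything to an agent in $I$. At the other vertices, $\Phi_0=\frac12\sum_{n\in I}\beta_n(m_n')^2$. This is at most its value at the vertex of an agent in $I$ with $m_n'\le\frac12$, and such an agent exists because $|I|\ge2$. Hence $\osc\Phi_0\le\Gamma$.

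Suppose that $\beta_2<0$, and put $\chi:=(\sum_{n\ge2}|\beta_n|^{-1})^{-1}$. By the Cauchy--Schwarz inequality, $\sum_{n\ge2}|\beta_n|u_n^2\ge\chi u_1^2$ on $\mathcal D$. So $\Phi_0:=\frac12[\beta_1-\chi]_+(x_1-\frac12)^2$ makes $\Phi_0-q$ convex along $\mathcal D$, and $\osc\Phi_0=\frac18[\beta_1-\chi]_+$. A fair lottery between $(1,0,\dots,0)$ and $(0,\chi/|\beta_2|,\dots,\chi/|\beta_N|)$ shows that $\Gamma\ge\frac18(\beta_1-\chi)$. As $\Gamma\ge0$, we again have $\osc\Phi_0\le\Gamma$.
\end{proof}

In all three quadratic cases, $\Phi$ is a sum of single-agent terms and $\rho\|e(x)\|^2$. An agent therefore needs only the sum of the other messages to respond.

In the $r$-fold market, adding $r$ copies of $\Phi$ gives loss at most $r(\Gamma+\varepsilon)$. After rescaling the messages, this mechanism has $M=2NKr$ and $\Lambda=O(r)$. The threshold in Theorem~\ref{thm:comm}(ii) is thus sharp for every curvature bound: linear message length suffices above it, and exponential length is needed below it.

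\subsection{Quadratic surcharges for other curvature bounds}

Outside the cases of Theorem~\ref{thm:opt}, a quadratic surcharge need not be optimal. The next proposition bounds what it costs. Its example uses a net on the sphere, as in \cite{AMMN}.

\begin{proposition}\label{prop:quad}
\begin{itemize}
\item[(i)] If $B_1=\dots=B_N$, then for every $\varepsilon>0$ some admissible quadratic $\Phi$ has $\osc\Phi\le C\log(2K)\,\Gamma+\varepsilon$, where $C$ is an absolute constant.
\item[(ii)] For every integer $h\ge1$ there is a market with $N=2$, $B_1=B_2$, $K\le5^h$ and $\Gamma\le5$ in which, for each admissible quadratic $\Phi$, the mechanism \eqref{pay} has loss at least $\sqrt h/6$ once $G$ is large enough (depending on $\Phi$).
\end{itemize}
\end{proposition}

\begin{proof}
(i) We use the dual form of a theorem of Nemirovski, Roos and Terlaky \cite{NRT}. For every symmetric $K\times K$ matrix $Y$, there is a diagonal $D\succeq0$ with $D\succeq Y$ and $\tr D\le C_0\log(2K)\max_{\|v\|_\infty\le1}v^\top Yv$, where $C_0$ is absolute. Take $Y=\diag(c)B_1\diag(c)$ and $\Phi_0:=\frac12\sum_{n,k}D_{kk}(x_n^k/c^k)^2$. Then $\Phi_0-q$ is convex and $\osc\Phi_0\le\frac12\tr D$. The fair lottery with $x_1=\frac12(c\pm\diag(c)v)$ and $x_2=c-x_1$ gives $\Gamma\ge\frac14v^\top Yv$. Now apply \eqref{lift}.

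(ii) Let the rows of $A\in\R^{K\times h}$ form a $\frac12$-net of the unit sphere, with $K\le5^h$. Then $\frac12\|z\|\le\|Az\|_\infty\le\|z\|$. Take $c=2\cdot\mathbf 1$, so that $\mathcal E=\{(\mathbf 1+u,\mathbf 1-u):\|u\|_\infty\le1\}$. With $A^+:=(A^\top A)^{-1}A^\top$, set
\[
2B_1=2B_2=Z:=(A^+)^\top A^+-\nu(I-AA^+).
\]
Writing the variance in \eqref{gamma} through two independent copies gives $\Gamma\le\max_{\|v\|_\infty\le1}v^\top Zv$. By compactness, this bound tends to $\max\{\|z\|^2:\|Az\|_\infty\le1\}\le4$ as $\nu\to\infty$. Fix $\nu$ with $\Gamma\le5$.

On $\mathcal E$, write $\Phi=\frac12u^\top Yu+f^\top u+\text{const}$. Admissibility gives $Y\succeq Z$, so $\tr(A^\top YA)\ge h$. The rows of $A$ are unit vectors, so the Euclidean norms of the rows of $YA$ sum to at least $h$. For a standard Gaussian $\xi\in\R^h$, we get $\E\|YA\xi\|_1\ge h\sqrt{2/\pi}$ and $\E\|\xi\|\le\sqrt h$. Some unit vector $z$ thus has $\|YAz\|_1\ge\sqrt{2h/\pi}$. Choose its sign so that $f^\top Az\ge0$, and put $u_0:=\frac12\operatorname{sign}(YAz)$.

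Choose $\theta_1-\theta_2$ so that, for the valuations $V^\theta$, the function $W-\Phi$ is stationary on $\mathcal E$ at $u_0$. Adding a large multiple of $\mathbf 1$ to both $\theta_n$ makes Assumption~\ref{ass:val} hold for large $G$. By Proposition~\ref{prop:mech}, $u_0$ is the equilibrium allocation. The point $u_0+\frac12Az$ is feasible, and its welfare is larger by
\[
\tfrac12(Yu_0+f)^\top Az+\tfrac18\ \ge\ \tfrac14\|YAz\|_1\ \ge\ \sqrt h/6.\qedhere
\]
\end{proof}

\section{Stochastic Dynamic Stability}

We next establish P5 for the learning rule of \cite{GSK}. At iteration $i$, agent $n$ draws $Q_i$ fresh independent samples and computes
\begin{equation}\label{alg}
\begin{aligned}
\widehat T_n(s^i)&:=\arg\min_{s_n\in\mathcal S_n}\Big[-\frac1{Q_i}\sum_{j=1}^{Q_i}\psi_n(x_n;\xi_{n,i}^j)+t_n(s_n,s_{-n}^i)+\frac\mu2\|s_n-s_n^i\|^2\Big],\\
s_n^{i+1}&:=(1-\tau)s_n^i+\tau\widehat T_n(s^i).
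\end{aligned}
\end{equation}
Let $T$ be the corresponding map with $V_n$ in place of the sample average. The analysis in \cite{GSK} assumes that $T$ is non-expansive and that $Q_i$ grows geometrically. We need neither assumption, but we do bound the curvature of the samples.

\begin{assumption}\label{ass:noise}
There are $\omega,\sigma\ge0$ such that every $\psi_n(\cdot;\xi)$ is continuously differentiable and $\psi_n(\cdot;\xi)-\frac\omega2\|\cdot\|^2$ is concave. At each point of $\mathcal X$, $\E\nabla\psi_n=\nabla V_n$ and $\E\|\nabla\psi_n-\nabla V_n\|^2\le\sigma^2$.
\end{assumption}

Let $L_t$ be a Lipschitz constant on $\mathcal S$ of all the maps $\nabla_{s_n}t_n$, and put $\kappa:=1+\sqrt NL_t$. As is common for primal--dual methods \cite{HY}, we use an adapted inner product. With bars denoting averages over agents of the request and price blocks, define
\[
\langle v,w\rangle_*:=\mu\,v^\top w+aN\,\bar v_p^\top\bar w_p+(N-1)\big(\bar v_x^\top\bar w_p+\bar v_p^\top\bar w_x\big).
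\]
It satisfies $\|v\|_*^2\ge(\mu-1)\|v\|^2$.

\begin{lemma}\label{lem:fejer}
If $\mu\ge2+\kappa^2/\alpha$, then for every NE $s^*$ of \eqref{pay} and every $s\in\mathcal S$,
\[
\|T(s)-s^*\|_*^2\le\|s-s^*\|_*^2-\|s-T(s)\|^2.
\]
\end{lemma}

\begin{proof}
Put $z:=T(s)$, $v:=s-z$, $w:=z-s^*$ and $\Delta_n:=\nabla_{s_n}t_n(z_n,s_{-n})-\nabla_{s_n}t_n(z)$. Then $\|\Delta\|\le\sqrt NL_t\|v\|$. The optimality condition for $z$, followed by \eqref{vi} and \eqref{mono}, gives
\[
\langle\mu v-\Delta,w\rangle\ge\langle R(z),w\rangle\ge\langle R(z)-R(s^*),w\rangle\ge\tfrac\alpha2\|\Pi w\|^2.
\]
The price block of $\Delta_n$ is $-\frac1N\sum_{l\ne n}v_{x,l}-\frac a{N-1}\sum_{l\ne n}v_{p,l}$. Summing over $n$ yields
\[
-\langle\Delta,w-\Pi w\rangle=(N-1)\bar v_x^\top\bar w_p+aN\bar v_p^\top\bar w_p.
\]
Since $N\|\bar v_p\|\,\|\bar w_x\|\le\|v\|\,\|\Pi w\|$, it follows that
\begin{align*}
\langle v,w\rangle_*&=\langle\mu v-\Delta,w\rangle+\langle\Delta,\Pi w\rangle+(N-1)\bar v_p^\top\bar w_x\\
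&\ge\tfrac\alpha2\|\Pi w\|^2-\kappa\|v\|\,\|\Pi w\|\ge-\frac{\kappa^2}{2\alpha}\|v\|^2.
\end{align*}
Therefore $\|w+v\|_*^2\ge\|w\|_*^2+(\mu-1-\kappa^2/\alpha)\|v\|^2\ge\|w\|_*^2+\|v\|^2$.
\end{proof}

\begin{theorem}\label{thm:stab}
Let Assumptions~\ref{ass:val} and~\ref{ass:noise} hold, and let $\Phi$ be admissible. Suppose that $\tau\in(0,1]$, $\mu\ge\max\{2+\kappa^2/\alpha,\ 1+\omega+L_t\}$ and $Q_i\to\infty$. Then, from every $s^0\in\mathcal S$, the iteration \eqref{alg} converges in mean square to the NE of \eqref{pay}.
\end{theorem}

\begin{proof}
Let $\Omega(s)$ be the squared $\|\cdot\|_*$-distance from $s$ to the set of NE, and let $F(s):=(1-\tau)s+\tau T(s)$. Apply Lemma~\ref{lem:fejer} with a NE nearest to $s$. Convexity of the squared norm gives $\Omega(F(s))\le\Omega(s)-\tau\|s-T(s)\|^2$.

The map $T$ is continuous, and its fixed points solve \eqref{vi}. Given $\varepsilon>0$, the residual $\|s-T(s)\|$ is thus bounded away from zero on the compact set $\{\Omega\ge\varepsilon\}$. Since $\Omega$ is bounded, there is $\nu\in(0,1)$ such that
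\[
\Omega(F(s))\le(1-\nu)\Omega(s)+\nu\varepsilon\qquad\text{for all }s\in\mathcal S.
\]

The sampled objective in \eqref{alg} is $1$-strongly convex. Adding the optimality conditions of the sampled and exact problems bounds $\|\widehat T_n(s^i)-T_n(s^i)\|$ by the error of the sampled gradient at $T_n(s^i)$. This point does not depend on the fresh samples, so $\E\|s^{i+1}-F(s^i)\|^2\le N\sigma^2/Q_i$. As $\Omega$ is Lipschitz on $\mathcal S$,
\[
\E[\Omega(s^{i+1})]\le(1-\nu)\E[\Omega(s^i)]+\nu\varepsilon+O(Q_i^{-1/2}).
\]
Hence $\limsup_i\E[\Omega(s^i)]\le\varepsilon$, and $\varepsilon$ was arbitrary.
\end{proof}

With exact expectations one may take $\omega=b$ and $\sigma=0$. The mechanism of Theorem~\ref{thm:opt} therefore satisfies R1, R2 and R3 together, while any one of them already forces the loss $\Gamma$.

\section{Satiation and Local Constraints}

The model of \cite{GSK} also allows valuations that decrease and private local constraints. In this section we weaken Assumption~\ref{ass:val} by letting the partial derivatives lie in $[-G,G]$. Each agent also has a private compact convex set $\mathcal X_n\subseteq\mathcal X$ containing $0$, and requests a bundle from it. Loss is measured against the optimum under these constraints. Individual rationality is no longer automatic, and the constant changes.

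\begin{theorem}\label{thm:sat}
In this model, suppose that all $B_n\succeq0$, and let $\Gamma_0:=\max_{\mathcal F}q$.
\begin{itemize}
\item[(i)] Every regular mechanism satisfying P3 and P4 has loss at least $\Gamma_0$, already when all $\mathcal X_n=\mathcal X$.
\item[(ii)] For every $\varepsilon>0$, a mechanism with quadratic payments induces a concave game, satisfies P3 and P4, and has loss at most $\Gamma_0+\varepsilon$. All its NE have the same allocation. Under Assumption~\ref{ass:noise} and the parameter conditions of Theorem~\ref{thm:stab}, the distance from the iterates \eqref{alg} to the set of NE tends to zero in mean square.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $x^\dagger$ maximize $q$ on $\mathcal F$, and let $\nu\in(0,1)$. Apply Lemma~\ref{lem:fix} with $\hat x=\nu x^\dagger$ and $\Theta=[-2g,2g]^{NK}$. The welfare is nondecreasing in the coordinates where $y<\hat x$ and nonincreasing in those where $y>\hat x$. Thus $W(\hat x)\ge W(y)$. By P3 and P4, $W(y)=\sum_nU_n\ge0$. Since $W(x)=q(x)+\theta^\top x$,
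\[
W(x^\dagger)=\frac{W(\hat x)}\nu+(1-\nu)\Gamma_0\ge W(y)+(1-\nu)\Gamma_0.
\]
Now let $\nu\to0$.

(ii) Put $\phi_n(x_n):=\frac12x_n^\top(B_n+\alpha I)x_n\ge0$ and $\Phi:=\sum_n\phi_n$. Restrict prices to $[0,\ G\|c\|_1/\min_kc^k]^K$, and charge
\[
t_n=\phi_n(x_n)-\frac1{N-1}\sum_{l\ne n}\phi_l(x_l)+\hat p_n^\top\Big(x_n-\frac cN\Big)-\frac1N(p_n-\hat p_n)^\top e(x)+\frac a2\|p_n-\hat p_n\|^2.
\]
This differs from \eqref{pay} by a function of $s_{-n}$, so \eqref{mono} and \eqref{vi} remain valid.

Let $x^*$ maximize $W-\Phi$ on $\mathcal F\cap\prod_n\mathcal X_n$. The point $0$ satisfies the capacity constraints strictly, so there is a multiplier $\lambda\ge0$ with $\lambda^\top e(x^*)=0$. Comparing the Lagrangian at $x^*$ and at $0$ gives $\lambda^\top c\le W(x^*)\le G\|c\|_1$. Thus $\lambda$ is an allowed price, and $(x_n^*,\lambda)_n$ solves \eqref{vi}.

By \eqref{mono}, every NE has requests $x^*$ and a common price $\lambda'$. By \eqref{vi}, $\lambda'$ maximizes $p^\top e(x^*)$ over the price box, so $\lambda'^\top e(x^*)=0$. This quantity is the sum of the payments, which proves P3. The deviation $(0,\lambda')$ has value $0$ and a nonpositive payment, which proves P4. If $x^o$ is optimal, then
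\[
W(x^o)-W(x^*)\le\Phi(x^o)\le\Gamma_0+\tfrac\alpha2\|c\|^2,
\]
and we take $\alpha$ small. The proofs of Lemma~\ref{lem:fejer} and Theorem~\ref{thm:stab} apply to any compact convex message sets and do not use uniqueness of the NE.
\end{proof}

\section{Examples}

We evaluate the constants in two charging markets.

\emph{Common increasing returns.} Let $B_n=\beta I$ with $\beta>0$. Every random point of $\mathcal E$ has $\E\|X\|^2\le\|c\|^2$ and $\|\E X\|^2\ge\|c\|^2/N$. Giving all the energy to a uniformly random user attains both bounds. Hence
\[
\Gamma=\frac\beta2\Big(1-\frac1N\Big)\|c\|^2,\qquad\Gamma_0=\frac\beta2\|c\|^2.
\]
For nondecreasing valuations, the optimal surcharge is based on $\frac\beta2\sum_n\|x_n-c/N\|^2$, which penalizes departures from equal shares. If the $K$ stations have equal capacities, Theorem~\ref{thm:comm} applies with $r=K$.

\emph{One fleet operator among ordinary users.} Let $B_1=\beta I$, and let $B_n=-\alpha_0I$ for $n\ge2$, with $\alpha_0,\beta>0$. Theorem~\ref{thm:top}, Proposition~\ref{prop:mech} and the last case in the proof of Theorem~\ref{thm:opt} give
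\[
\Gamma=\frac18\Big[\beta-\frac{\alpha_0}{N-1}\Big]_+\|c\|^2.
\]
Under Assumption~\ref{ass:val}, a quadratic mechanism implements the optimum exactly when $\beta<\alpha_0/(N-1)$. No regular mechanism does so when $\beta>\alpha_0/(N-1)$.

\section{Conclusion}

For nondecreasing valuations under a curvature bound, the optimal loss of regular mechanisms is the variance constant $\Gamma$. The same constant separates linear from exponential message length for deterministic, polynomially Lipschitz mechanisms in replicated markets. A request-and-price mechanism approaches it while keeping uniqueness, budget balance, individual rationality and mean-square stability. Quadratic payments are enough for diagonal and positive semidefinite bounds.

Two questions remain open. Proposition~\ref{prop:quad} leaves a gap between $\sqrt{\log K}$ and $\log K$ for the cost of quadratic surcharges under a common indefinite bound. Also, we have not determined the optimal loss under satiation when the curvature bounds are not positive semidefinite.

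\end{document}
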